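# The Possible Distributions of the Kernelized Spatial Depth Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A depth-based outlier detector raises an alarm when the depth of an observation falls below a threshold. Its false alarm probability, viewed as a function of the threshold, is the distribution function of the depth of a normal observation. For the spatial depth on the line, this distribution is uniform. In higher dimensions, and for the *kernelized spatial depth* (KSD), it changes with the data and with the kernel. In this article, we determine which distributions can occur. In every dimension from two to infinity, a distribution is a limit of depth distributions if and only if it satisfies two explicit families of inequalities. For any fixed nonatomic data distribution, the same inequalities decide which functions can be approximated by the KSD through the choice of a kernel. As a consequence, a threshold $t$ has false alarm probability at most $(2+\sqrt2)t$, whatever the kernel and the data distribution. We find the best constant in each dimension and the sharp lower bound. These also give the extreme probability contents of geometric quantile regions. A finite sample version yields thresholds that need no calibration data. For the missing label problem, we find the largest gap that any kernel can create between normal observations and outliers.

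**Index Terms**

Outlier detection, spatial depth, spatial rank, geometric quantile, kernel method, false alarm probability, distribution-free bound.

## I. INTRODUCTION

The spatial depth [19], [22] measures the centrality of a point by averaging the unit vectors that join it to the data. Its upper level sets are the geometric quantile regions of Chaudhuri [4]. Chen, Dang, Peng, and Bart [5] evaluated it in the feature space of a positive definite kernel and used the resulting KSD to detect outliers. They raised two issues: how to set the threshold, and how far a depth can be made to follow the structure of the data.

Both issues lead to one question. *Which functions can a kernelized spatial depth be?* An answer describes everything that kernel selection can accomplish. It also says what a depth value means when nothing is known about the kernel or the data. We first review the work closest to this question.

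### A. The Threshold as a Calibration Problem

Chen et al. [5] bounded the false alarm probability by an empirical alarm rate plus a deviation term. The rate is measured either on a test set, or on the training set with a smoothed detector. Sguera et al. [20] developed this approach for functional data. Conformal $p$-values [1] calibrate an arbitrary score on held-out observations. Dang and Serfling [7] studied the masking robustness of depth-based detectors whose thresholds are tied to a false positive rate.

In all these methods, the relation between threshold and false alarm probability is estimated from data or computed from a model. They do not ask which relations are possible.

### B. The Depth Distribution as a Geometric Problem

Hallin and Konen [12] emphasized that a geometric quantile region of order $\tau$ need not have probability $\tau$. It has to be relabeled by a function that depends on the underlying distribution. Möttönen et al. [17] computed spatial ranks in particular spherical models. Chakraborty and Chaudhuri [3] showed that several depths vanish almost surely in standard infinite dimensional models, whereas the spatial depth does not degenerate. Singha et al. [21] related extreme geometric quantiles to halfspace depth through a constant that depends on the distribution.

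A distribution is determined by its spatial rank function (Koltchinskii [13]), and even by its spatial depth (González-Sanz and Konen [10]). Gnettner et al. [9] showed that the sample depth converges uniformly at a dimension-free rate. These results concern uniqueness and estimation. The present article concerns existence. We know of no earlier description of the possible depth distributions in any dimension above one.

Our result is similar in form to Landau's characterization of the score sequences of tournaments [14]. Its proof uses several known tools.

- The energy inequality [16] gives the extremal role of spheres, which goes back to Björck [2].
- The squared norm of a spatial rank is an average of cosines [5], [23].
- The dual description of cohesive sets comes from sum-of-norms clustering; see Chiquet et al. [6] and Dunlap and Mourrat [8]. The mean chord length of a sphere also appears in [8].

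### C. An Overview of the Results

The article makes three contributions.

- **A complete characterization.** In each dimension $2\le d\le\infty$, we identify the closure of the set of depth distributions. We deduce a necessary and sufficient condition for a function to be a limit of KSD functions of a given distribution.
- **Sharp universal false alarm bounds.** We find the largest and the smallest false alarm probability at every threshold. The upper bound extends to the sample KSD without a test set, a smoothing parameter, or an empirical term.
- **The limits of kernel selection.** When outliers are mixed into the training data, we find the best separation of depth values that a kernel can produce.

The necessity of our inequalities has a short proof. Most of the work lies in showing that there is no other constraint.

### D. Outline of the Paper

Section II gives definitions and three examples. Section III states the characterization. Section IV applies it to one-class learning and to the missing label problem. Section V describes the construction behind it, and Section VI discusses limitations and open questions. All theorems are proved in the Appendix.

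## II. SPATIAL RANKS, SPATIAL DEPTH, AND KERNELS

### A. The Spatial Depth

Let $\mathbb H_d=\mathbb R^d$ for finite $d$, and let $\mathbb H_\infty$ be a separable infinite dimensional Hilbert space. Put $S(x)=x/\|x\|$ for $x\ne0$, and $S(0)=0$. For a distribution $F$ on $\mathbb H_d$, the *spatial rank*, the *outlyingness*, and the *spatial depth* of $x$ are

$$R(x,F)=\int S(x-y)\,dF(y),\qquad O(x,F)=\|R(x,F)\|,\qquad D(x,F)=1-O(x,F). \tag{1}$$

Formulas are simpler for $O$ than for $D$. We write $\mu_F$ for the law of $O(X,F)$ when $X\sim F$, and we define

$$\mathcal L_d=\text{the weak closure of }\{\mu_F: F\text{ is a nonatomic distribution on }\mathbb H_d\}.$$

### B. The Kernelized Spatial Depth

A kernel $\kappa$ on $\mathbb R^n$ has *dimension at most $d$* if $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for a Borel map $\phi:\mathbb R^n\to\mathbb H_d$. The case $d=\infty$ includes every continuous positive definite kernel. The KSD is

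$$D_\kappa(x,F)=D(\phi(x),F\circ\phi^{-1}).$$

We call $\kappa$ *admissible* for $F$ if $F\circ\phi^{-1}$ is nonatomic. The Gaussian kernel, for example, is admissible for every nonatomic $F$.

Given observations $\mathcal X=(x_1,\dots,x_\ell)$, the sample KSD of a new observation is

$$D_\kappa(x,\mathcal X)=1-\frac1\ell\Big\|\sum_{j=1}^\ell S(\phi(x)-\phi(x_j))\Big\|. \tag{2}$$

As in [5], the divisor is $\ell-1$ when the depth of a training observation is evaluated.

### C. Three Examples

Let $U,U'$ be independent and uniform on the unit sphere of $\mathbb R^d$. For $a,b\ge0$, define

$$\psi_d(a,b)=\mathbb E\|aU-bU'\|,\qquad \psi_\infty(a,b)=\sqrt{a^2+b^2},$$

and put

$$\rho_d=\tfrac12\psi_d(1,1),\qquad c_d=\frac1{1-\rho_d}.$$

**TABLE I.** The constants $\rho_d$ and $c_d$.

| $d$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|
| $\rho_d$ | $2/\pi$ | $2/3$ | $32/(15\pi)$ | $1/\sqrt2$ |
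| $c_d$ | $2.752$ | $3$ | $3.116$ | $2+\sqrt2\approx3.414$ |

1) *A line.* If $F$ is nonatomic on $\mathbb R$, then $O(x,F)=|2F((-\infty,x])-1|$. Hence $\mu_F$ is uniform on $[0,1]$.

2) *A sphere.* If $F$ is uniform on the unit sphere and $\|x\|=1$, then $O(x,F)=\mathbb E\langle S(x-U),x\rangle=\frac12\mathbb E\|x-U\|=\rho_d$. As $d\to\infty$, the depth tends to $1-\sqrt2/2$. This is the value found in [5] for a Gaussian kernel of vanishing bandwidth.

3) *A planar cascade.* Divide the mass into two distant halves. Divide each half in two at a much smaller scale, in the direction perpendicular to the rank vector it has acquired so far, and repeat. Step $j$ adds a perpendicular vector of length $2^{-j}$. In the limit, every observation has $O^2=\sum_{j\ge1}4^{-j}=1/3$.

The examples show that depth distributions vary widely. The sphere and the cascade will turn out to be opposite extremes.

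## III. THE ATTAINABLE DEPTH FUNCTIONS

**Theorem 1:** *Let $2\le d\le\infty$. A probability measure $\mu$ on $[0,1]$ belongs to $\mathcal L_d$ if and only if*

$$\int (s^2-r^2)_+\,d\mu(r)\le\frac23s^3\qquad\text{for every }s\ge0, \tag{3}$$

*and*

$$\int r\,w(r)\,d\mu(r)\le\frac12\iint\psi_d\big(w(r),w(r')\big)\,d\mu(r)\,d\mu(r') \tag{4}$$

*for every bounded Borel function $w\ge0$. For finite $d$, every such $\mu$ is a limit of laws $\mu_F$ in which $F$ has a smooth, compactly supported density.*

A proof is given in the Appendix. Condition (3) prevents too many observations from being deep, and it does not depend on $d$. If $Q$ is the quantile function of $\mu$, the left side of (3) equals $\max_{0\le p\le1}(s^2p-\int_0^pQ^2)$. Hence (3) is equivalent to

$$\int_0^pQ(u)^2\,du\ge\frac{p^3}3,\qquad 0\le p\le1. \tag{5}$$

For one direction, take $s=p$. For the other, use $s^2p-p^3/3\le2s^3/3$.

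Condition (4) prevents too many observations from being shallow. When $\mu$ has $k$ atoms, checking it is a convex problem in $k$ variables. For a single atom, the theorem says that a constant outlyingness $r$ is attainable in the limit exactly when $1/\sqrt3\le r\le\rho_d$.

The closure in the definition of $\mathcal L_d$ cannot be omitted. By (12) below, $\mathbb E\,O(X,F)^2=1/3$ forces a nonatomic $F$ onto a line. The constant $1/\sqrt3$ is therefore approached but never attained.

We next fix the data distribution and let the kernel vary.

**Theorem 2:** *Let $F$ be a nonatomic distribution on $\mathbb R^n$, let $f:\mathbb R^n\to[0,1]$ be Borel, and let $2\le d\le\infty$. The following are equivalent.*

1) *There are admissible kernels $\kappa_j$ of dimension at most $d$ such that $D_{\kappa_j}(\cdot,F)\to f$ in $L^1(F)$.*
2) *There are such kernels that are also continuous and finite dimensional.*
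3) *The law of $1-f(X)$, where $X\sim F$, satisfies (3) and (4).*

Thus the geometry of the data places no restriction on the shapes of KSD level sets. The only restrictions concern the amount of probability at each depth, and (3) and (4) list all of them.

The Gaussian KSD tends to the spatial depth as the bandwidth grows [5]. Indeed, rescaled feature distances converge to Euclidean distances, and so all cosines converge. Our proof shows that the finite dimensional laws $\mu_F$ are dense in $\mathcal L_\infty$. It follows that Gaussian kernels already generate all of $\mathcal L_\infty$ when $n$ and $F$ are allowed to vary.

## IV. BOUNDS ON THE FALSE ALARM PROBABILITY

### A. One-Class Learning Problem

Suppose that an observation is declared an outlier when its depth is at most $t$. For the population depth, the false alarm probability (FAP) is $F\{x:D(x,F)\le t\}$.

**Theorem 3:** *Let $2\le d\le\infty$ and $0<t<1$. As $F$ ranges over the nonatomic distributions on $\mathbb H_d$,*

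$$\sup_F F\{D(\cdot,F)\le t\}=\min\{1,c_dt\},\qquad \inf_F F\{D(\cdot,F)\le t\}=\max\{0,1-\sqrt3(1-t)\}. \tag{6}$$

*The bound $F\{D(\cdot,F)\le t\}\le c_dt$ holds for all $t\ge0$ and all $F$, with or without atoms.*

In particular, $(2+\sqrt2)D_\kappa(X,F)$ is a valid $p$-value for every kernel and every distribution, and no smaller multiple is. The halfspace and simplicial depths have no such property, since both vanish almost surely for the uniform distribution on a circle.

Theorem 3 also concerns the geometric quantile region $\{O\le\tau\}$ of a nonatomic distribution. Its probability lies between $\max\{0,1-c_d(1-\tau)\}$ and $\min\{1,\sqrt3\tau\}$, and both bounds are sharp. More generally, Theorem 1 describes the closure of the set of relabeling functions in [12].

We now turn to the sample depth.

**Theorem 4:** *Let $\kappa$ have dimension at most $d$, where $2\le d\le\infty$, and let $t\in[0,1]$.*

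1) *In any data set of size $\ell\ge2$, the fraction of observations with $D_\kappa(x_i,\mathcal X)\le t$ is at most $c_d(t+1/\ell)$. Here the kernel may depend on the data.*

2) *Let $\kappa$ be fixed, let $\mathcal X$ be an i.i.d. sample of size $\ell$ from any $F$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$F\{x:D_\kappa(x,\mathcal X)\le t\}\le c_d\left(t+4\sqrt{\frac{t\ln(1/\delta)}{\ell}}+\frac{6\ln(1/\delta)+2}{\ell}\right). \tag{7}$$

The right side of (7) is known before any data are collected. The threshold can therefore be fixed in advance, and every observation can be used for training. Letting $\ell\to\infty$ and applying Theorem 3 shows that the factor $c_d$ cannot be reduced.

### B. Missing Label Problem

Suppose that arbitrary points are added to $\mathcal X$, possibly after $\mathcal X$ has been seen, and that they form a fraction at most $\alpha_0<1$ of the enlarged sample. By the triangle inequality, the new depth is at least $(1-\alpha_0)D_\kappa(x,\mathcal X)$. Hence (7) remains valid with $t/(1-\alpha_0)$ in place of $t$ on its right side.

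Contamination also limits how well the depth can separate the two groups.

**Theorem 5:** *Let $F=(1-\alpha)F_{good}+\alpha F_{outlier}$ be nonatomic on $\mathbb R^n$, with $0<\alpha<1$, and let $2\le d\le\infty$. Put*

$$t_0^*=\frac{\alpha}{c_d},\qquad t_1^*=1-\frac{1-\alpha}{\sqrt3}.$$

1) *Let $\kappa$ be admissible and of dimension at most $d$. If $D_\kappa(\cdot,F)\le t_0$ holds $F_{outlier}$-almost surely, then $t_0\ge t_0^*$. If $D_\kappa(\cdot,F)\ge t_1$ holds $F_{good}$-almost surely, then $t_1\le t_1^*$.*

2) *If $F_{good}$ and $F_{outlier}$ are mutually singular, both limits can be approached at once. There are continuous admissible kernels of dimension at most $d$ whose depths converge to $t_0^*$ in $F_{outlier}$-probability and to $t_1^*$ in $F_{good}$-probability.*

For example, with $5\%$ outliers and $d=\infty$, the best possible pair of levels is approximately $0.015$ and $0.452$.

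There is also a consequence for masking. For the ordinary spatial depth,

$$D(x,(1-\alpha)F+\alpha G)\le(1-\alpha)D(x,F)+2\alpha.$$

Since $D(x,F)\to0$ as $\|x\|\to\infty$, all sufficiently remote points are detected, uniformly in $G$, whenever $\alpha<t/2$; compare [7]. Theorem 3 permits the threshold $t=\beta/c_\infty$ at a nominal FAP of $\beta$. This detector therefore resists masking by any contamination below $0.146\,\beta$, for every distribution and in every dimension.

## V. AN ALGORITHMIC VIEW

To prove sufficiency in Theorem 1, we must build a data set whose spatial ranks have prescribed lengths. We first choose vectors of those lengths. We then turn them until they can be realized as ranks. In this section, $2\le d<\infty$.

A *system* is a finite family $(q_i,v_i)_{i\in I}$ of masses $q_i>0$ and vectors $v_i\in\mathbb R^d$. For nonempty $A\subset I$, put

$$q_A=\sum_{i\in A}q_i,\qquad v_A=\frac1{q_A}\sum_{i\in A}q_iv_i.$$

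Given a partition of $I$, each block $C$ is itself a system. The pairs $(q_C,v_C)$ form the *quotient* system.

A system is *realizable* if, for every $\epsilon>0$, there are distinct points $y_i\in\mathbb R^d$ such that

$$\Big\|v_I+\sum_jq_jS(y_i-y_j)-v_i\Big\|<\epsilon\qquad\text{for all }i.$$

The term $v_I$ represents the contribution of distant mass. A system is *solvable* if some realizable system has the same masses $q_i$, the same lengths $\|v_i\|$, and the same mean $v_I$.

Two quantities guide the construction. The first is

$$g(A)=\sum_{i\in A}q_i\|v_i-v_A\|^2-\frac13\Big(q_A^3-\sum_{i\in A}q_i^3\Big). \tag{8}$$

It vanishes on singletons. For disjoint nonempty $A$ and $B$, the variance decomposition gives

$$g(A\cup B)=g(A)+g(B)+\frac{q_Aq_B}{q_A+q_B}\Big(\|v_A-v_B\|^2-(q_A+q_B)^2\Big). \tag{9}$$

A system is *spread* if $g(A)\ge0$ for every nonempty $A$. The second quantity is

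$$N=\max\Big\{\sum_iq_i\langle v_i-v_I,z_i\rangle:\ z_i\in\mathbb R^d,\ \sum_{i<j}q_iq_j\|z_i-z_j\|\le1\Big\}. \tag{10}$$

The maximum exists because the feasible set is compact modulo translations. As a function of $(v_i)$, it is a seminorm and hence continuous. Borrowing a term from [8], we call a system *cohesive* if $N\le1$.

Roughly, a spread system has vectors that are not too close together to be ranks, and a cohesive system has vectors that are not too far apart. We show that (3) and (4) provide a system with both properties. It is then solved recursively.

**Algorithm 1: Outline of the Construction**

```
1  IF the system has one element, return a single point
2  turn the vectors, keeping their lengths and their mean, until
   N = 1, or g(A) = 0 for a proper subset A with |A| >= 2
3  IF such a subset A is found
4      partition I into A and singletons, and solve the quotient
5  ELSE
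6      partition I into the level sets of a maximizer z in (10),
       and use the values of z as the points of the quotient
7  END
8  solve every block
9  OUTPUT a small, suitably rotated copy of each block,
   placed at its point in the quotient
```

At the outermost level, these operations are performed symmetrically about the origin. For a pair, $g(\{i,j\})=0$ means that the balls with centers $v_i,v_j$ and radii $q_i,q_j$ touch. Line 4 then resembles the merging of vortex balls in [18]. The main point, established in Lemmas 5 and 6, is that line 2 can always be carried out.

## VI. CONCLUSIONS AND FUTURE WORK

We have characterized, up to closure, the distributions of the spatial depth in every dimension above one and the functions that the KSD can represent. The characterization gives the extreme false alarm probabilities at every threshold and the best separation achievable with missing labels.

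The results have some limitations.

- The false alarm bounds are sharp in the worst case, but they can be very conservative for a particular kernel. At the threshold $0.275$ in the first synthetic experiment of [5], the population bound is about $0.94$, whereas the reported false alarm rate is $0.027$. By Theorem 3, any improvement has to use information about the kernel or the data.
- The kernels in Theorems 2 and 5 depend on $F$ and on the target. They describe what kernel selection can achieve, but they do not give a procedure for learning a kernel. We make no claim about the running time of Algorithm 1.

Two questions remain open.

- *Exact attainment.* Which members of $\mathcal L_d$ are equal to $\mu_F$ for some nonatomic $F$?
- *Restricted kernels.* Which laws remain possible for the Gaussian kernel when the bandwidth is tied to the dispersion of the data, as proposed in [5]?

## APPENDIX

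Primes on random variables denote independent copies. For a bounded random vector $Z$, put $\Phi(Z)=\frac12\mathbb E\|Z-Z'\|$. We write $W_1$ for the Wasserstein distance, which metrizes weak convergence on $[0,1]$. Since $S$ is a subgradient of the norm,

$$\langle S(x)-S(y),x-y\rangle\ge0. \tag{11}$$

We use the classical fact that Hilbert spaces have negative type; see [16].

**Lemma 1 (Energy inequality):** *If $Y$ and $Z$ are independent bounded random vectors in a separable Hilbert space, then $\mathbb E\|Y-Z\|\ge\Phi(Y)+\Phi(Z)$. Equivalently, $\Phi(Z)$ is a concave function of the law of $Z$.*

**Lemma 2:** *For every $F$ on $\mathbb H_d$, the law $\mu_F$ satisfies (4). If $F$ is nonatomic, it also satisfies (3).*

**Proof:** Write $R(x)=R(x,F)$ and $O(x)=O(x,F)$. Let $u(x)=S(R(x))$ when $R(x)\ne0$, and let $u(x)$ be a fixed unit vector otherwise. Put $Z=w(O(X))u(X)$. Since $S$ is odd,

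$$\mathbb E[O(X)w(O(X))]=\mathbb E\langle S(X-X'),Z\rangle=\tfrac12\mathbb E\langle S(X-X'),Z-Z'\rangle\le\Phi(Z).$$

For finite $d$, Lemma 1 gives $2\Phi(Z)\le\mathbb E\|Z-TZ'\|$ for each orthogonal matrix $T$. Averaging over Haar measure yields $2\Phi(Z)\le\mathbb E\psi_d(\|Z\|,\|Z'\|)$. For $d=\infty$, the same bound follows by applying Lemma 1 to $(Z,0)$ and $(0,Z')$ in $\mathbb H_\infty\oplus\mathbb H_\infty$. This proves (4).

Now let $F$ be nonatomic. For a Borel set $A$ of probability $p$, put $R_A(x)=\int_AS(x-y)\,dF(y)$. Three independent observations are almost surely distinct. The angles of their triangle, which may be degenerate, satisfy

$$\cos\omega_1+\cos\omega_2+\cos\omega_3=1+4\sin\frac{\omega_1}2\sin\frac{\omega_2}2\sin\frac{\omega_3}2\ge1.$$

Expanding the square and symmetrizing, we obtain

$$\int_A\|R_A\|^2dF=\frac13\int_{A^3}(\cos\omega_1+\cos\omega_2+\cos\omega_3)\,dF^{\otimes3}\ge\frac{p^3}3. \tag{12}$$

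Moreover, (11) gives

$$\int_A\langle R-R_A,R_A\rangle\,dF=\frac12\int_{A^c}\int_A\int_A\langle S(x-z)-S(y-z),S(x-y)\rangle\,dF(x)\,dF(y)\,dF(z)\ge0.$$

Therefore

$$\int_AO^2\,dF\ge\int_A\|R_A\|^2dF\ge\frac{p^3}3. \tag{13}$$

With $A=\{O<s\}$, the left side of (3) is at most $s^2p-p^3/3\le2s^3/3$. □

The next lemma converts conditions on lengths into conditions on vectors.

**Lemma 3:** *Let $2\le d<\infty$, and let $V=rU$, where $r\sim\mu$ is independent of $U$.*

1) *If $K>0$ and $\int(s^2-r^2)_+d\mu\le Ks^3$ for all $s\ge0$, then $\mathbb E(s^2-\|V-c\|^2)_+\le Ks^3$ for all $s\ge0$ and all $c\in\mathbb R^d$.*

2) *If (4) holds with its right side multiplied by $\theta>0$, then $\mathbb E\langle V,Z\rangle\le\theta\Phi(Z)$ for every bounded random vector $Z$ defined jointly with $V$.*

**Proof:** 1) By rotational invariance, $J(\gamma,s)=\mathbb E(s^2-\|V-c\|^2)_+$ depends on $c$ only through $\gamma=\|c\|$. Put

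$$\Gamma(\gamma)=\sup_{s\ge0}\big(J(\gamma,s)-Ks^3\big).$$

This is finite because $J\le s^2$, and $\Gamma(0)=0$.

Fix $0<\epsilon\le\gamma$ and orthonormal vectors $e_1,e_2$. Put $\gamma_0=\sqrt{\gamma^2-\epsilon^2}$. The two centers $c_\pm=\gamma_0e_1\pm\epsilon e_2$ have norm $\gamma$. With $y=V-\gamma_0e_1$,

$$s^2-\|V-c_\pm\|^2=s^2-\epsilon^2-\|y\|^2\pm2\epsilon\langle y,e_2\rangle.$$

Both expressions are negative if $\|y\|>s+\epsilon$. Otherwise $|\langle y,e_2\rangle|\le s+\epsilon$. Since $(a+b)_++(a-b)_+$ is nondecreasing in $|b|$, in either case

$$\sum_\pm(s^2-\|V-c_\pm\|^2)_+\le(s_1^2-\|y\|^2)_++(s_2^2-\|y\|^2)_+, \tag{14}$$

where $s_1=s+\epsilon$ and $s_2=\big((s-\epsilon)^2-4\epsilon^2\big)_+^{1/2}$.

We claim that $s_1^3+s_2^3\le2s^3+64\epsilon^3$. If $s\le3\epsilon$, then $s_2=0$ and $s_1\le4\epsilon$. If $s>3\epsilon$, the inequality $(1-x)^{3/2}\le1-\frac32x+\frac12x^2$ on $[0,1]$ gives

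$$s_2^3\le(s-\epsilon)^3-6\epsilon^2(s-\epsilon)+\frac{8\epsilon^4}{s-\epsilon}\le(s-\epsilon)^3-6s\epsilon^2+10\epsilon^3.$$

The claim follows from $(s+\epsilon)^3+(s-\epsilon)^3=2s^3+6s\epsilon^2$.

Taking expectations in (14) now gives

$$\Gamma(\gamma)\le\Gamma\big(\sqrt{\gamma^2-\epsilon^2}\big)+32K\epsilon^3.$$

Apply this $k$ times with the fixed step $\epsilon=\gamma/\sqrt k$. We get $\Gamma(\gamma)\le32K\gamma^3/\sqrt k$, and we let $k\to\infty$.

2) Put $z(V)=\mathbb E[Z\mid V]$ and $\bar z(v)=\int T^{-1}z(Tv)\,dT$, where the integral is over the orthogonal group. Neither operation changes the expected inner product with $V$. By Jensen's inequality, neither increases $\Phi$. The map $\bar z$ commutes with all orthogonal maps, so $\bar z(rU)=w(r)U$ for a bounded real Borel function $w$. As $U$ is symmetric,

$$\mathbb E\langle V,Z\rangle\le\int r|w(r)|\,d\mu\le\frac\theta2\iint\psi_d(|w(r)|,|w(r')|)\,d\mu\,d\mu=\theta\Phi(\bar z(V))\le\theta\Phi(Z).\qquad\square$$

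**Lemma 4:** *Systems have the following properties.*

1) *If a partition has solvable blocks and a solvable quotient, then the system is solvable.*

2) *Every quotient of a cohesive system is cohesive. If $g(C)=0$ for all blocks $C$, then the value of $g$ on a set of blocks in the quotient equals the value of $g$ on their union.*

3) *If $N=1$, the level sets of any maximizer $z$ in (10) form a partition with at least two blocks. Every block is cohesive, and*

$$v_C-v_I=\sum_{C'}q_{C'}S(z_C-z_{C'}). \tag{15}$$

*In particular, the quotient is realizable.*

4) *If a system is cohesive, or is spread with $g(I)=0$, then*

$$\|v_A-v_I\|\le q_I-q_A\qquad\text{for all nonempty }A\subset I. \tag{16}$$

*If $N<1$, the inequality is strict for $A\ne I$.*

**Proof:** 1) Let $(\tilde v_C)$ solve the quotient. Since $\|\tilde v_C\|=\|v_C\|$, an orthogonal map carries a solution of block $C$ to a realizable system $(\tilde v_i)_{i\in C}$ with mean $\tilde v_C$. The vectors $\tilde v_i$, $i\in I$, have the required lengths and mean.

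Let $(y_C)$ and $(y_i^C)_{i\in C}$ realize these systems to within $\epsilon$. For small $\tau>0$, the points $y_i=y_C+\tau y_i^C$ are distinct. As $\tau\to0$, the vector $v_I+\sum_jq_jS(y_i-y_j)$ tends to

$$v_I+\sum_{C'}q_{C'}S(y_C-y_{C'})+\sum_{j\in C}q_jS(y_i^C-y_j^C),$$

which is within $2\epsilon$ of $\tilde v_i$.

2) For the first statement, restrict (10) to vectors $z$ that are constant on blocks. For the second, put $E(q,v)=q\|v\|^2+q^3/3$ and note that $g(A)=\sum_{i\in A}E(q_i,v_i)-E(q_A,v_A)$.

3) Consider all families $(\sum_jq_ja_{ij})_{i\in I}$ with $a_{ij}=-a_{ji}$ and $\|a_{ij}\|\le1$. They form a compact convex set. Its support function, for the inner product weighted by the $q_i$, is $\sum_{i<j}q_iq_j\|z_i-z_j\|$. Hence a system is cohesive if and only if

$$v_i-v_I=\sum_jq_ja_{ij}\qquad\text{for all }i \tag{17}$$

for some such $(a_{ij})$, as in [6], [8].

If $N=1$ and $z$ is a maximizer, then $z$ is not constant, and

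$$1=\sum_{i<j}q_iq_j\langle a_{ij},z_i-z_j\rangle\le\sum_{i<j}q_iq_j\|z_i-z_j\|\le1.$$

So $a_{ij}=S(z_i-z_j)$ whenever $z_i\ne z_j$. Averaging (17) over a level set $C$ gives (15). Subtracting (15) from (17) gives $v_i-v_C=\sum_{j\in C}q_ja_{ij}$ for $i\in C$. Thus $C$ is cohesive.

4) Taking $z$ constant on $A$ and zero elsewhere in (10) gives $\|v_A-v_I\|\le N(q_I-q_A)$. This covers the cohesive case and the strict inequality. Suppose instead that the system is spread and $g(I)=0$. For $B=I\setminus A\neq\emptyset$, (9) gives $\|v_A-v_B\|\le q_I$. Now use $v_A-v_I=(q_B/q_I)(v_A-v_B)$. □

**Lemma 5:** *Let $2\le d<\infty$. Suppose that a system is spread, that $\|v_I\|\ge q_I$, and that it is cohesive or has $g(I)=0$. Then it is solvable.*

**Proof:** By (16), every system satisfying the hypotheses has

$$\|v_A\|\ge q_A\quad\text{and}\quad\langle v_A,v_I\rangle>0\qquad\text{for all nonempty }A. \tag{18}$$

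We use induction on $m=|I|$. The case $m=1$ is trivial. For $m=2$, (9) and (16) force $\|v_1-v_2\|=q_I$, and the points $y_i=v_i$ realize the system. Let $m\ge3$. The induction closes in either of the following situations.

(a) *$g(A)=0$ for some $A$ with $2\le|A|<m$.* Partition $I$ into $A$ and singletons. The block $A$ satisfies the hypotheses by (18), and the quotient satisfies them by Lemma 4.2. Both have fewer than $m$ elements, so Lemma 4.1 applies.

(b) *$N=1$.* Take the partition in Lemma 4.3. Its blocks are smaller, spread, and cohesive, and they satisfy $\|v_C\|\ge q_C$ by (18). Its quotient is realizable. Lemma 4.1 applies again.

Put $r_i=\|v_i\|$. Let $\mathcal M$ be the compact set of families $(u_i)$ with $\|u_i\|=r_i$ and $u_I=v_I$. The value of $g(I)$ is constant on $\mathcal M$. Let $\mathcal K$ consist of the spread members of $\mathcal M$ if $g(I)=0$, and of the spread and cohesive members otherwise. Then $\mathcal K$ is compact and nonempty, and its members satisfy the hypotheses. If any member is solvable, so is the original system.

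It therefore suffices to find a member of $\mathcal K$ satisfying (a) or (b). Suppose that there is none. Then every nonconstant inequality defining $\mathcal K$ is strict throughout $\mathcal K$. Hence $\mathcal K$ is relatively open in $\mathcal M$.

Order the indices so that $r_1\le\dots\le r_m$. By (16),

$$r_m-r_1\le2q_I-q_1-q_m=\sum_{k<m}(q_k+q_{k+1}).$$

So some pair $i\ne j$ has $|r_i-r_j|\le q_i+q_j$. Choose $u\in\mathcal K$ minimizing $\|u_i-u_j\|$. Since (a) fails, $\|u_i-u_j\|>q_i+q_j\ge|r_i-r_j|$. The angle between $u_i$ and $u_j$ is therefore positive.

Put $a=q_iu_i+q_ju_j$ and $b=\sum_{k\ne i,j}q_ku_k$, so that $a+b=q_Iv_I$. By (18), both $a$ and $b$ are nonzero and make angles less than $\pi/2$ with $v_I$. Because $d\ge2$, there are rotations $T$ arbitrarily close to the identity that increase the angle between $b$ and $v_I$. Apply such a $T$ to every $u_k$ with $k\ne i,j$. The vector $\tilde a=q_Iv_I-Tb$ is close to $a$ and strictly longer.

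The length of $q_iu_i+q_ju_j$ is a continuous, strictly decreasing function of the angle between $u_i$ and $u_j$. Decrease this angle slightly, until that length equals $\|\tilde a\|$. Then rotate the pair slightly, so that its weighted sum equals $\tilde a$.

The resulting family belongs to $\mathcal M$ and can be made arbitrarily close to $u$. It thus belongs to $\mathcal K$. Its value of $\|u_i-u_j\|$ is smaller, a contradiction. □

A system is *symmetric* if $I=\{\pm1,\dots,\pm m\}$, $q_{-i}=q_i$, and $v_{-i}=-v_i$. A nonempty set $A\subset I$ is *symmetric* if $A=-A$, and *one-sided* if $A\cap(-A)=\emptyset$.

**Lemma 6:** *Let $2\le d<\infty$. Suppose that a symmetric system is cohesive and that $g(A)\ge0$ for all symmetric sets and all one-sided sets. Then it is solvable.*

**Proof:** We use induction on $m$. The argument includes the initial case $m=1$. There are again two situations in which the system can be reduced.

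(a) *$g(A)=0$ for a one-sided set $A$ with $|A|\ge2$.* Applying (9) to $A$ and $-A$ gives $\|v_A\|\ge q_A$. Both blocks are spread, so Lemma 5 solves them. Partition $I$ into $A$, $-A$, and singletons. The quotient is symmetric and has fewer pairs. Its symmetric and one-sided sets lift to sets of the same type. By Lemma 4.2, it satisfies the hypotheses. Induction and Lemma 4.1 finish this case.

(b) *$N=1$.* If $z$ is a maximizer in (10), so is $(-z_{-i})_i$, and so is the average of the two. We may thus assume $z_{-i}=-z_i$. Apply Lemma 4.3. The block $\{i:z_i=0\}$, if nonempty, is a smaller symmetric system and is solvable by induction.

Every other block $C$ is one-sided, hence spread, and it is cohesive. By (15),

$$2\langle v_C,S(z_C)\rangle=\sum_{C'}q_{C'}\big\langle S(z_C-z_{C'})-S(-z_C-z_{C'}),S(z_C)\big\rangle\ge2q_C.$$

Indeed, all terms are nonnegative by (11), and the terms $C'=\pm C$ each equal $q_C$. Thus $\|v_C\|\ge q_C$. Lemma 5 solves $C$, and Lemma 4.1 solves the system.

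In general, put $r_i=\|v_i\|$ and order the pairs so that $r_1\le\dots\le r_m$. Turn each $v_i$, $i>0$, continuously to $r_ie_1$, keeping $v_{-i}=-v_i$. This preserves the lengths, the zero mean, and the values of $g$ on symmetric sets. If (a) or (b) occurs along the path, the hypotheses still hold at the first such time, and we are done.

Otherwise, at the end of the path, $N<1$ and $g(\{k,k+1\})>0$ for $1\le k<m$. By (9), $r_{k+1}-r_k>q_k+q_{k+1}$. Also $r_1\ge q_1$, because $g(\{1,-1\})\ge0$. Summing gives $r_m\ge q_I-q_m$. This contradicts the strict form of (16). □

**Lemma 7:** *Let $2\le d\le\infty$, let $\mu$ satisfy (3) and (4), and let $\epsilon>0$. There is a finitely supported distribution $G$ on $\mathbb H_d$, with all atoms of mass at most $\epsilon$, such that $W_1(\mu_G,\mu)\le\epsilon$.*

**Proof:** *Step 1: making the inequalities strict.* Let $\mu_0$ be the point mass at $2/\pi$. It satisfies (4), by Lemma 2 applied to a circle in $\mathbb H_d$. For any $r>0$,

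$$(s^2-r^2)_+\le\frac{2s^3}{3\sqrt3\,r}.$$

Since $2\sqrt3/\pi>1$, the law $\mu_0$ satisfies (3) with a constant smaller than $2/3$.

For finite $k$, we have

$$(1-k^{-1/2})\,\psi_\infty\le\psi_k\le\psi_\infty. \tag{19}$$

The upper bound is Jensen's inequality. The lower bound follows from $\|aU-bU'\|\ge\sqrt{a^2+b^2}\,(1-|\langle U,U'\rangle|)$ and $\mathbb E\langle U,U'\rangle^2=1/k$.

For finite $d$, the right side of (4) equals $\Phi(w(r)U)$, so it is concave in $\mu$ by Lemma 1. By (19), it is also concave for $d=\infty$. Mixing $\mu$ with a small amount of $\mu_0$ therefore preserves (4) and lowers the constant in (3).

Next multiply the radius by a factor $\theta<1$ close to one. This multiplies the constant in (3) by $1/\theta$ and introduces a factor $\theta$ on the right of (4). After an arbitrarily small change of $\mu$, we may thus assume that

- (3) holds with $2/(3\lambda)$ in place of $2/3$, for some $\lambda>1$;
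- (4) holds with its right side multiplied by some $\theta<1$.

If $d=\infty$, (19) shows that the second statement also holds in a sufficiently large finite dimension, with a slightly larger $\theta<1$. We may therefore assume that $d$ is finite.

*Step 2: discretization.* Let $V=rU$ be as in Lemma 3. Let $\xi$ be independent of $V$ and uniform on the ball of radius $\eta$ about the origin. Partition $\mathbb R^d$ into cubes of side $h$ with centers in $h(\mathbb Z+\frac12)^d$. Let $\hat V$ be the center of the cube containing $V+\xi$.

The values $v_i$ that $\hat V$ takes with positive probabilities $q_i$ form a finite symmetric system of total mass one. We show that it is cohesive and spread if $\eta$ is small and $h$ is then chosen small enough.

The vector $\Delta=\hat V-V$ has mean zero and norm at most $\eta+h\sqrt d$. For any function $Z$ of $\hat V$, Lemma 3.2 gives

$$\mathbb E\langle\hat V,Z\rangle=\mathbb E\langle V,Z\rangle+\tfrac12\mathbb E\langle\Delta-\Delta',Z-Z'\rangle\le\big(\theta+2\eta+2h\sqrt d\big)\Phi(Z).$$

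The system is therefore cohesive when $2\eta+2h\sqrt d\le1-\theta$.

Since $d\ge2$, there is $p_0>0$, depending only on $\eta$ and $d$, such that

$$\big((1+\sqrt d)p/\eta\big)^d\le p/2\qquad\text{for }0<p\le p_0.$$

Take $h<p_0$ so small that $h\sqrt d\le(\lambda-1)p_0/\sqrt3$. For a nonempty set $A$, write $p=q_A$ and $M=\sum_{i\in A}q_i\|v_i-v_A\|^2$. There are three cases.

If $p\le h$, distinct centers are at distance at least $p$. With all sums taken over $A$,

$$M=\frac1p\sum_{i<j}q_iq_j\|v_i-v_j\|^2\ge p\sum_{i<j}q_iq_j\ge\frac13\Big(p^3-\sum_iq_i^3\Big).$$

The difference between the last two expressions is $\sum_{i<j<k}q_iq_jq_k$.

If $h<p\le p_0$, conditioning on $V$ gives

$$\Pr(\|\hat V-v_A\|\le p)\le\Pr\big(\|V+\xi-v_A\|\le(1+\sqrt d)p\big)\le p/2.$$

At least half of the mass of $A$ is then farther than $p$ from $v_A$. Hence $M\ge p^3/2$.

If $p>p_0$, let $B$ be the event that $\hat V\in\{v_i:i\in A\}$. Apply Lemma 3.1 conditionally on $\xi$, with $s=\lambda p$:

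$$\mathbb E\big[\|V+\xi-v_A\|^2\mathbf 1_B\big]\ge s^2p-\mathbb E(s^2-\|V+\xi-v_A\|^2)_+\ge\frac{\lambda^2p^3}3.$$

Minkowski's inequality gives $\sqrt M\ge\sqrt p\,(\lambda p/\sqrt3-h\sqrt d)\ge\sqrt{p^3/3}$.

In all three cases, $g(A)\ge0$.

*Step 3: realization.* By Lemma 6, the system is solvable, and its mean is zero. So there are distinct points $y_i$ such that, for $G=\sum_iq_i\delta_{y_i}$, every $O(y_i,G)$ is as close to $\|v_i\|$ as we wish. The law of $\|\hat V\|$ is within $\eta+h\sqrt d$ of $\mu$ in $W_1$. For fixed $\eta$, the density of $V+\xi$ is bounded, so $\max_iq_i\to0$ as $h\to0$. Choosing the perturbation in Step 1, then $\eta$, and then $h$ sufficiently small completes the proof. □

**Proof of Theorem 1:** Condition (3) is preserved under weak limits, and so is (4) for continuous $w$. Since $\psi_d$ is Lipschitz, (4) for continuous $w\ge0$ implies (4) for bounded Borel $w\ge0$, by approximation in $L^1(\mu)$. Lemma 2 therefore proves necessity.

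For sufficiency, take $G=\sum_iq_i\delta_{y_i}$ from Lemma 7. Form $F$ by replacing each atom with a nonatomic measure of the same mass in the ball of radius $\tau$ about $y_i$. When $d$ is finite, use a smooth density. Uniformly for $x$ in the $i$th ball,

$$\|R(x,F)-R(y_i,G)\|\le q_i+o(1)\qquad(\tau\to0).$$

Thus $W_1(\mu_F,\mu)\le3\epsilon$ for small $\tau$. □

**Proof of Theorem 2:** Statement 2 implies statement 1. Statement 1 implies statement 3, by Theorem 1 applied in the feature space.

Assume statement 3, and let $\mu$ be the law of $1-f(X)$. Take $G=\sum_iq_i\delta_{y_i}$ from Lemma 7. Its support lies in a subspace that we identify with $\mathbb R^k$, where $k\le d$ is finite. Order the atoms by $O(y_i,G)$. Since $F$ is nonatomic, we can partition $\mathbb R^n$ into Borel sets $E_i$ with $F(E_i)=q_i$, in increasing order of $1-f$. This gives the monotone coupling of $\mu$ and $\mu_G$, so

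$$\sum_i\int_{E_i}|1-f-O(y_i,G)|\,dF=W_1(\mu,\mu_G)\le\epsilon.$$

Choose compact sets $K_i\subset E_i$ of total probability at least $1-\epsilon$. By the Tietze extension theorem, there is a continuous map $\phi_0:\mathbb R^n\to\mathbb R^k$ equal to $y_i$ on $K_i$. By Fubini's theorem, some $u\in\mathbb R^n$ satisfies $\langle u,X-X'\rangle\ne0$ almost surely. Put

$$\phi_\tau(x)=\phi_0(x)+\tau\langle u,x\rangle e_1.$$

For a pair with $\langle u,x-x'\rangle\ne0$, at most one value of $\tau$ gives $\phi_\tau(x)=\phi_\tau(x')$. By Fubini's theorem again, the continuous kernel $\kappa_\tau$ with feature map $\phi_\tau$ is admissible for almost every $\tau$.

For $x\in K_i$ and $x'\in E_j$, compare $S(\phi_\tau(x)-\phi_\tau(x'))$ with $S(y_i-y_j)$. Their difference has norm at most $2$, and at most $1$ if $j=i$. If $j\ne i$ and $x'\in K_j$, it tends to zero uniformly as $\tau\to0$. Hence, for a small admissible $\tau$,

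$$|1-D_{\kappa_\tau}(x,F)-O(y_i,G)|\le4\epsilon\qquad\text{for all }i\text{ and all }x\in K_i.$$

It follows that $\int|D_{\kappa_\tau}(\cdot,F)-f|\,dF\le6\epsilon$. This proves statement 2. □

**Proof of Theorem 3:** Let $p=F\{D\le t\}$. By Lemma 2, we may apply (4) to the indicator of $\{r\ge1-t\}$, whether or not $F$ has atoms. This gives

$$(1-t)p\le p(1-p)+\rho_dp^2,$$

and hence $p\le c_dt$. If $F$ is nonatomic, applying (13) to $A=\{O\le\tau\}$ gives

$$F\{O\le\tau\}\le\sqrt3\,\tau. \tag{20}$$

With $\tau=1-t$, this implies the lower bound in (6).

To prove sharpness, let $0<\alpha<1$ and define

$$\mu_\alpha=(1-\alpha)\delta_a+\alpha\delta_b,\qquad a=\frac{1-\alpha}{\sqrt3},\qquad b=1-\alpha+\rho_d\alpha=1-\frac\alpha{c_d}. \tag{21}$$

We claim that $\mu_\alpha\in\mathcal L_d$. Applying (4) with $w=1$ to a circle shows that $\rho_d\ge2/\pi>1/\sqrt3$. In particular, $a<b$.

The function $p\mapsto\int_0^pQ^2-p^3/3$ is concave on $[0,1-\alpha]$ and on $[1-\alpha,1]$. It vanishes at $0$ and at $1-\alpha$. Its value at $1$ is

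$$\alpha\Big(b^2-1+\alpha-\frac{\alpha^2}3\Big)=\alpha^2\Big[(1-\alpha)(2\rho_d-1)+\alpha\Big(\rho_d^2-\frac13\Big)\Big]>0.$$

Thus (5), and therefore (3), holds.

Write $w_0=w(a)$ and $w_1=w(b)$. The right side of (4) is

$$\rho_d(1-\alpha)^2w_0+\alpha(1-\alpha)\psi_d(w_0,w_1)+\rho_d\alpha^2w_1.$$

Since $\psi_d(w_0,w_1)\ge w_1$ and $\rho_d>1/\sqrt3$, this is at least $(1-\alpha)aw_0+\alpha bw_1$. Thus (4) holds, and Theorem 1 proves the claim.

Choose nonatomic $F_j$ with $\mu_{F_j}\to\mu_\alpha$. If $\alpha<c_dt$, then $b>1-t$, and so $\liminf_jF_j\{D(\cdot,F_j)<t\}\ge\alpha$. If $1-\alpha<\sqrt3(1-t)$, then $a<1-t$, and so $\liminf_jF_j\{D(\cdot,F_j)>t\}\ge1-\alpha$. Optimizing over $\alpha$ in each case proves (6). □

**Proof of Theorem 4:** Apply the upper bound of Theorem 3 to the empirical distribution of $y_1,\dots,y_k\in\mathbb H_d$. For every $u\ge0$, it gives

$$\#\Big\{i:\Big\|\sum_{j=1}^kS(y_i-y_j)\Big\|\ge k-u\Big\}\le c_du. \tag{22}$$

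Statement 1 follows by taking $y_i=\phi(x_i)$, $k=\ell$, and $u=1+(\ell-1)t$.

For statement 2, we pool the sample with several test points, a device also used in [15]. Let $P$ denote the left side of (7). Draw $m\ge1$ further independent observations from $F$. The probability that all of them have depth at most $t$ with respect to $\mathcal X$ is $\mathbb EP^m$.

Apply (22) to the $k=\ell+m$ pooled feature vectors, with $u=\ell t+2m$. Let $B$ be the set of indices counted there. A new observation of depth at most $t$ has a pooled sum of norm at least $\ell(1-t)-(m-1)\ge k-u$, so its index belongs to $B$. By exchangeability,

$$\mathbb EP^m\le\mathbb E\frac{\binom{|B|}m}{\binom km}\le\mathbb E\Big(\frac{|B|}k\Big)^m\le\Big[c_d\Big(t+\frac{2m}\ell\Big)\Big]^m.$$

Put $L=\ln(1/\delta)$. By Markov's inequality, $P\le c_d(t+2m/\ell)e^{L/m}$ with probability at least $1-\delta$. Choose $m=\lceil L+\sqrt{\ell tL}\rceil$. Then $e^{L/m}\le1+2L/m$, and

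$$\Big(t+\frac{2m}\ell\Big)\Big(1+\frac{2L}m\Big)=t+\frac{2m}\ell+\frac{2tL}m+\frac{4L}\ell\le t+4\sqrt{\frac{tL}\ell}+\frac{6L+2}\ell.\qquad\square$$

**Proof of Theorem 5:** Under the first assumption in statement 1, Theorem 3 gives $\alpha\le F\{D_\kappa\le t_0\}\le c_dt_0$. Under the second, (20) gives $1-\alpha\le F\{D_\kappa\ge t_1\}\le\sqrt3(1-t_1)$.

For statement 2, choose a Borel set $E$ with $F_{outlier}(E)=1$ and $F_{good}(E)=0$. Let $f=t_0^*$ on $E$ and $f=t_1^*$ elsewhere. The law of $1-f(X)$ is the measure $\mu_\alpha$ in (21), which satisfies (3) and (4). Theorem 2 supplies kernels whose depths converge to $f$ in $L^1(F)$, and hence in probability under each component. □
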